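# Exact error asymptotics of a penalty method for optimal control in first-order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

In this paper, the leading error term of the quadratic penalty method for box-constrained elliptic optimal control in $H^1(\Omega)$ is computed. Let the domain be convex or of class $C^{2,1}$, and let the bounds be sufficiently regular and uniformly separated, with vanishing normal derivatives. Then the squared $H^1$-error, multiplied by the power $3/2$ of the penalty parameter, converges to an explicit multiple of the integral of the squared jumps of the Lagrange multiplier. Nothing is assumed about the active set, and strict complementarity is not required. Consequently, the method is exact, or has exact order $1$, or has exact order $3/4$. An interior version of the formula needs no convexity or smoothness of the domain. For bounds which merely belong to $H^1(\Omega)$ and may touch, an error estimate is derived whose orders are optimal in dimension at least two.

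**Keywords:** Control constraints, Convergence rates, Free boundaries, Optimal control, Penalty method

**MSC:** 35R35, 49J40, 49K20, 49M37

## 1 Introduction

If controls are taken from $H^1(\Omega)$, then box constraints turn the optimality system of an elliptic control problem into a nonlocal double obstacle problem. Deng et al. [2019] proposed to penalize these constraints quadratically in $L^2(\Omega)$. Their convergence result, Proposition 4.4, states that the penalized minimizers $u_\gamma$ converge in $H^1(\Omega)$, along a subsequence, to the optimal control $\bar u$ as the penalty parameter $\gamma$ tends to $\infty$. It provides no rate.

More is known for obstacle problems with regular data. The classical estimates give the order $1/2$ in $H^1$ and the order $1$ in $L^\infty$, see Bensoussan and Lions [1982], Scholz [1984] and, for two obstacles, Du and Tang [2026]. Other orders follow if regularity of the solution or the multiplier is postulated, see e.g. Chouly and Hild [2013] for contact problems. The constraint violation is estimated in Alphonse and Wachsmuth [2024]. Closest to this paper is the work of Howison et al. [2013] on American options in one space dimension. There, formal matched asymptotic expansions produce a transition layer at the free boundary and predict the $H^1$-order $3/4$, while the order $1/2$ is proved.

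Here, the error is determined exactly to leading order, in every dimension. Let $\lambda$ be the regularization parameter, $\xi$ the Lagrange multiplier, $J_\xi$ its jump set, and $[\xi]$ its jump height. It is shown that

$$\lim_{\gamma\to\infty}\gamma^{3/2}\,\|u_\gamma-\bar u\|_{H^1(\Omega)}^2=\Big(\frac56-\frac2{\mathrm e}\Big)\frac1{\sqrt\lambda}\int_{J_\xi}[\xi]^2\,\mathrm d\mathcal H^{d-1}<\infty. \tag{1}$$

The hypotheses concern only the data. The domain is convex or of class $C^{2,1}$. The bounds have Laplacians in $H^1(\Omega)$ and vanishing normal derivatives, and their gap is a uniformly positive $W^{2,\infty}$-function. Distinct constant bounds are thus covered, with an arbitrary target from $L^2(\Omega)$. The multiplier may be unbounded or degenerate, and the free boundary may be singular. Moreover, the limit in (1) vanishes only if the error is $O(\gamma^{-1})$, so no order between $3/4$ and $1$ occurs. Neither (1) nor this alternative seems to be available in the literature, even for the classical obstacle problem.

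Several known ideas enter the proof. A differentiated penalty equation yields bounded variation of the multiplier, as in Brezis and Kinderlehrer [1974]; a weighted version up to the boundary is needed here. The lower bound uses the blow-up method of Fonseca and Müller [1993]. The upper bound uses mollified comparison functions in the spirit of Conti and De Lellis [2007] and Poliakovsky [2007], together with a jump formula from Poliakovsky [2017]. Up to scaling, the layer profile is the one found formally by Howison et al. [2013].

The paper is structured as follows: Section 2 introduces the problem, and Section 3 collects notation and standard facts. In Section 4, error bounds are derived without a separation assumption, and it is shown that the hypotheses of Deng et al. [2019] alone allow no algebraic rate. Section 5 contains the main result, Theorem 5.8. Its consequences and limitations are discussed in Section 6.

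## 2 Problem statement and motivation

Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$ which satisfies the cone condition. The norms of $L^2(\Omega)$ and $H^1(\Omega)$ are abbreviated by $\|\cdot\|$ and $\|\cdot\|_1$. The problem of interest is

$$\begin{aligned}\tfrac12\|y-y_{\mathrm d}\|^2+\tfrac\lambda2\|u\|_1^2&\to\min_{y,u}\\ -\nabla\cdot(\mathbf C\nabla y)+\mathbf ay&=u&&\text{on }\Omega\\ \vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf dy&=0&&\text{on }\Gamma\\ u_a\le u&\le u_b&&\text{a.e. on }\Omega.\end{aligned}\tag{OC}$$

**Assumption 2.1.** *The bilinear form of the state equation is symmetric, bounded, and coercive on $H^1(\Omega)$. Furthermore, $\lambda>0$ and $y_{\mathrm d},u_a,u_b\in L^2(\Omega)$ hold, and $U_{\mathrm{ad}}:=\{u\in H^1(\Omega)\mid u_a\le u\le u_b\}$ is nonempty.*

This assumption is standing. The control-to-state map $\mathrm S\colon L^2(\Omega)\to H^1(\Omega)$ is then bounded, and it is self-adjoint as an operator in $L^2(\Omega)$. Set

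$$j(u):=\tfrac12\|\mathrm Su-y_{\mathrm d}\|^2+\tfrac\lambda2\|u\|_1^2,\qquad \Pi u:=\min\{\max\{u;u_a\};u_b\}.$$

For $\gamma\geq1$, the penalized problem of Deng et al. [2019] reads

$$j(u)+\tfrac\gamma2\|u-\Pi u\|^2\to\min_{u\in H^1(\Omega)}.\tag{OC($\gamma$)}$$

Both problems are strongly convex. Their optimal controls are denoted by $\bar u$ and $u_\gamma$, and their optimal values by $V$ and $V_\gamma$.

Let $\mathrm L\colon H^1(\Omega)\to H^1(\Omega)^\star$ be the Riesz map, i.e. the operator $-\Delta+1$ with homogeneous Neumann conditions. As usual, $L^2(\Omega)$ is regarded as a subspace of $H^1(\Omega)^\star$. The adjoint states $p:=\mathrm S(\mathrm S\bar u-y_{\mathrm d})$ and $p_\gamma:=\mathrm S(\mathrm Su_\gamma-y_{\mathrm d})$ belong to $H^1(\Omega)$. With

$$\xi:=-\lambda\mathrm L\bar u-p,\qquad r_\gamma:=u_\gamma-\Pi u_\gamma,\qquad \xi_\gamma:=\gamma r_\gamma,$$

the necessary and sufficient optimality conditions are

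$$\langle\xi,u-\bar u\rangle\le0\quad\forall u\in U_{\mathrm{ad}},\qquad\qquad \lambda\mathrm Lu_\gamma+p_\gamma+\xi_\gamma=0.\tag{2}$$

In particular,

$$(\lambda\mathrm L+\mathrm S^2)(u_\gamma-\bar u)=\xi-\xi_\gamma.\tag{3}$$

For bounds from $H^1(\Omega)$, the functions $\xi_\gamma$ belong to $H^1(\Omega)$. Their limit, however, may jump.

**Example 2.2.** *Let $\Omega=(-\pi,\pi)^d$, $\mathrm S=\mathrm L^{-1}$, $\lambda=1$, $u_a\equiv0$, and $u_b\equiv3$. Put*

$$\bar u:=1-\cos(\max\{0;x_1\}),\qquad p:=1-2\bar u,\qquad y_{\mathrm d}:=\mathrm S\bar u-\mathrm Lp\in L^2(\Omega).$$

*Then $\xi=-1$ on $\{x_1<0\}$ and $\xi=0$ on $\{x_1>0\}$. Hence, $\bar u$ is optimal by (2).*

It will turn out that such jumps account for the entire leading term of the error.

## 3 Notation

The positive and negative parts of $v$ are $v^\pm:=\max\{0;\pm v\}$, and $\chi_M$ is the characteristic function of a set $M$. The ball of radius $r$ about the origin is $B_r$. The letter $C$ denotes constants independent of $\gamma$, and $\asymp$ means that two quantities bound each other up to such constants for large $\gamma$. The standard radial mollifier, positive precisely on $B_1$, is $\rho$, and $\rho_r:=r^{-d}\rho(\cdot/r)$. For $v\in H^1(\Omega)$ and $\ell\in H^1(\Omega)^\star$, set

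$$\|v\|_j^2:=\lambda\|v\|_1^2+\|\mathrm Sv\|^2,\qquad |\ell|_\gamma:=\sup\{\langle\ell,v\rangle\mid\lambda\|v\|_1^2+\gamma\|v\|^2\le1\}.$$

The norm $\|\cdot\|_j$ is equivalent to $\|\cdot\|_1$, and $|\ell|_\gamma\le\gamma^{-1/2}\|\ell\|$ holds for $\ell\in L^2(\Omega)$.

If $\Omega$ is convex or of class $C^{2,1}$, then $\mathrm Lz\in L^2(\Omega)$ implies $\|z\|_{H^2(\Omega)}\le C\|\mathrm Lz\|$. For convex domains, $C$ does not depend on $\Omega$. For $C^{2,1}$-domains, $\mathrm Lz\in H^1(\Omega)$ implies $z\in H^3(\Omega)$. See [Grisvard, 1985, Chapters 2 and 3].

The following facts on functions of bounded variation are taken from [Ambrosio et al., 2000, Proposition 3.21 and Theorems 3.77, 3.78, 3.103, 3.108].

**(B1)** For $v\in BV(\mathbb R^d)$ and $\mathcal H^{d-1}$-a.e. $x_0$, the functions $v(x_0+\delta\,\cdot)$ converge in $L^1_{\mathrm{loc}}$ as $\delta\searrow0$. Outside the jump set $J_v$, the limit is constant. On $J_v$, it takes two values, differing by $[v](x_0)\neq0$, on the half-spaces determined by a unit vector $\nu(x_0)$. Up to an $\mathcal H^{d-1}$-null set, $J_v$ is covered by countably many $C^1$-hypersurfaces with normal $\pm\nu$. On $J_v$, one has $|Dv|=|[v]|\,\mathcal H^{d-1}$.

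**(B2)** On almost every line of a fixed direction, $v$ has bounded variation and jumps precisely at the points of $J_v$, with height $|[v]|$. The integral of the one-dimensional variations is at most $|Dv|(\mathbb R^d)$.

**(B3)** If $G$ is a bounded Lipschitz domain, then each $v\in BV(G)$ has a compactly supported extension in $BV(\mathbb R^d)$ whose derivative does not charge $\partial G$.

Finally, the following elementary inequality is used:

$$|s-s'|^2\le2\,\big|\,s|s|-s'|s'|\,\big|\qquad\forall s,s'\in\mathbb R.\tag{4}$$

## 4 Error bounds for the penalty method

In this section, the bounds may touch, and no further regularity of $\Omega$ is needed.

### 4.1 On bounds from $H^1(\Omega)$

**Theorem 4.1.** *If $u_a,u_b\in H^1(\Omega)$, then $\|u_\gamma-\bar u\|_j\le\|r_\gamma\|_j$ and*

$$\|u_\gamma-\bar u\|_1+\gamma^{-1/2}\|\xi_\gamma\|\le C\big(|\mathrm Lu_a|_\gamma+|\mathrm Lu_b|_\gamma+\gamma^{-1/2}\big).$$

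*Proof.* Since $\Pi u_\gamma\in U_{\mathrm{ad}}$ and $\xi_\gamma(\Pi u_\gamma-\bar u)\ge0$, condition (2) gives $\langle\xi-\xi_\gamma,\Pi u_\gamma-\bar u\rangle\le0$. Using (3) twice, one obtains

$$\|u_\gamma-\bar u\|_j^2=\langle\xi-\xi_\gamma,u_\gamma-\bar u\rangle\le\langle\xi-\xi_\gamma,r_\gamma\rangle\le\|u_\gamma-\bar u\|_j\|r_\gamma\|_j.$$

Next, the equation in (2) is tested with $r_\gamma^+=(u_\gamma-u_b)^+$. This standard step, cf. [Alphonse and Wachsmuth, 2024, Lemma 2.12], yields

$$\lambda\|r_\gamma^+\|_1^2+\gamma\|r_\gamma^+\|^2=-\langle\lambda\mathrm Lu_b+p_\gamma,r_\gamma^+\rangle.$$

Thus, the left-hand side is at most $|\lambda\mathrm Lu_b+p_\gamma|_\gamma^2$. The same argument applies to $r_\gamma^-$ and $u_a$. Finally, $\|p_\gamma\|$ is bounded because $j(u_\gamma)\le V$. □

For $\alpha\in(0,1)$, let $X_\alpha$ consist of all $v\in H^1(\Omega)$ with $|\mathrm Lv|_\gamma=O(\gamma^{-\alpha/2})$. This is the real interpolation space with indices $(\alpha,\infty)$ between $H^1(\Omega)$ and $\mathrm L^{-1}L^2(\Omega)$. Bounds from $X_\alpha$ give the order $\alpha/2$. A converse is obtained by an iteration as in Berens and Lorentz [1972].

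**Proposition 4.2.** *Let $u_a\in H^1(\Omega)$ satisfy $\mathrm Lu_a\ge0$, and let $u_b=u_a+1$ and $y_{\mathrm d}=\mathrm Su_a$. For each $\alpha\in(0,1)$,*

$$\limsup_{\gamma\to\infty}\gamma^{\alpha/2}|\mathrm Lu_a|_\gamma\le C\limsup_{\gamma\to\infty}\gamma^{\alpha/2}\|u_\gamma-\bar u\|_1.$$

*In particular, the error is $O(\gamma^{-\alpha/2})$ if and only if $u_a\in X_\alpha$.*

*Proof.* By (2), $\bar u=u_a$ and $\xi=-\lambda\mathrm Lu_a$. For $M>1$, equation (3) and Theorem 4.1 give

$$|\mathrm Lu_a|_{M\gamma}\le C\|u_\gamma-\bar u\|_1+CM^{-1/2}\big(|\mathrm Lu_a|_\gamma+\gamma^{-1/2}\big)$$

with $C$ independent of $M$. Fix $M$ with $CM^{(\alpha-1)/2}\le\frac12$. Then $q(\gamma):=\gamma^{\alpha/2}|\mathrm Lu_a|_\gamma$ satisfies

$$q(M\gamma)\le\tfrac12q(\gamma)+CM^{\alpha/2}\gamma^{\alpha/2}\|u_\gamma-\bar u\|_1+\gamma^{(\alpha-1)/2}.$$

If the right-hand side of the claim is finite, iteration from $[1,M]$ shows that $q$ is bounded. Taking upper limits completes the proof. □

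**Example 4.3.** *Let $u_b$ and $y_{\mathrm d}$ be as in Proposition 4.2.*

*(a) Let $d\ge2$, $0\in\Omega$, $\ell_\alpha(x):=|x|^{\alpha-1-d/2}$, and $h:=\gamma^{-1/2}$. Sobolev's embedding on $B_1$ and scaling give, for small $h$,*

$$\int_{B_h}\ell_\alpha|v|\,\mathrm dx\le Ch^\alpha\big(\|\nabla v\|+h^{-1}\|v\|\big),\qquad \|\ell_\alpha\|_{L^2(\Omega\setminus B_h)}\le Ch^{\alpha-1}.$$

*Together with the test function $h^{1-d/2}\rho(\cdot/h)$, this shows $|\ell_\alpha|_\gamma\asymp\gamma^{-\alpha/2}$. For $u_a=\mathrm L^{-1}\ell_\alpha$, the error is therefore $O(\gamma^{-\alpha/2})$ but not $o(\gamma^{-\alpha/2})$.*

*(b) In the same setting, choose $c_n>0$ such that $u_a:=\sum_{n\ge2}c_n\mathrm L^{-1}\ell_{1/n}$ converges in $H^1(\Omega)$. The same test function shows that $u_a$ belongs to no $X_\alpha$. Hence, the method has no algebraic order.*

*(c) For $\Omega=(-1,1)$ and $u_a=\cosh$, one has $\langle\mathrm Lu_a,v\rangle=\sinh(1)(v(-1)+v(1))$. Thus, $|\mathrm Lu_a|_\gamma\asymp\gamma^{-1/4}$, and the order is only $1/4$ although the bounds are smooth.*

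### 4.2 On regular bounds

The next assumption is standing for the rest of the paper.

**Assumption 4.4.** *The bounds satisfy $u_a,u_b\in H^1(\Omega)$ and $\mathrm Lu_a,\mathrm Lu_b\in H^1(\Omega)$.*

It means that the bounds have Laplacians in $H^1(\Omega)$ and weakly vanishing normal derivatives. Define $f_a,f_b\in H^1(\Omega)$ by

$$f_a:=-p-\lambda\mathrm Lu_a,\qquad f_b:=-p-\lambda\mathrm Lu_b.$$

**Lemma 4.5.** *It holds $\xi\in L^2(\Omega)$ and $\xi_\gamma\rightharpoonup\xi$ in $L^2(\Omega)$. Almost everywhere,*

$$\xi>0\ \Longrightarrow\ \bar u=u_b,\ \xi=f_b,\qquad\qquad \xi<0\ \Longrightarrow\ \bar u=u_a,\ \xi=f_a.$$

*Proof.* By Theorem 4.1, $\xi_\gamma$ is bounded in $L^2(\Omega)$, and by (3), it converges to $\xi$ in $H^1(\Omega)^\star$. The inequality in (2) holds for $u=\Pi v$ with $v\in H^1(\Omega)$ and, by density, with $v\in L^2(\Omega)$. This gives the assertions on $\bar u$. Moreover,

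$$\lambda\mathrm L(u_b-\bar u)=\xi-f_b,\qquad\lambda\mathrm L(\bar u-u_a)=f_a-\xi.\tag{5}$$

Hence, $u_b-\bar u$ and $\bar u-u_a$ belong to $H^2_{\mathrm{loc}}(\Omega)$, and their Laplacians vanish a.e. on their zero sets. □

The error is now rescaled. Put $\delta:=\sqrt{\lambda/\gamma}$, $w_\gamma:=\gamma(u_\gamma-\bar u)$, and

$$\begin{aligned}\beta_\gamma(x,s)&:=\big(s-\gamma(u_b-\bar u)(x)\big)^+-\big(s+\gamma(\bar u-u_a)(x)\big)^-,\\ W_\gamma(x,s)&:=\tfrac12\beta_\gamma(x,s)^2-\xi(x)s+\tfrac12\xi(x)^2.\end{aligned}$$

Then $\beta_\gamma(\cdot,w_\gamma)=\xi_\gamma$ and $|\beta_\gamma(\cdot,s)|\le|s|$. Lemma 4.5 gives $\beta_\gamma(\cdot,\xi)=\xi$. The function $W_\gamma(x,\cdot)$ is convex, its derivative $W_\gamma'=\beta_\gamma-\xi$ is $1$-Lipschitz, and both vanish at $s=\xi(x)$. Therefore,

$$\tfrac12(W_\gamma')^2\le W_\gamma\le\tfrac12(s-\xi)^2,\qquad |\xi||s|\le W_\gamma+2\xi^2.\tag{6}$$

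For the last inequality, note that $W_\gamma=\frac12(s-\xi)^2$ if $s\xi>0$, and $W_\gamma\ge|\xi||s|$ otherwise. Equation (3) becomes

$$\delta^2\mathrm Lw_\gamma+\gamma^{-1}\mathrm S^2w_\gamma+W_\gamma'(\cdot,w_\gamma)=0.\tag{7}$$

Expanding $j$ at $\bar u$ shows

$$\gamma(V_\gamma-V)+\tfrac12\|\xi\|^2=\min_{w\in H^1(\Omega)}\Big(\frac1{2\gamma}\|w\|_j^2+\int_\Omega W_\gamma(x,w)\,\mathrm dx\Big),\tag{8}$$

and the minimum is attained at $w_\gamma$.

**Proposition 4.6.** *It holds $\|u_\gamma-\bar u\|+\|\mathrm Su_\gamma-\mathrm S\bar u\|_1\le C\gamma^{-1}$ and $\liminf_{\gamma\to\infty}\gamma\|u_\gamma-\bar u\|\ge\|\xi\|$.*

*Proof.* Let $\Phi$ have minimal $H^1$-norm among all functions above $|f_a|+|f_b|$. Then $\mathrm L\Phi\ge0$ and $|\xi|\le\Phi$. Write $W_\gamma'(\cdot,w_\gamma)=c\,(w_\gamma-\xi)$ with a measurable function $0\le c\le1$, and let $w^0$ solve $\delta^2\mathrm Lw^0+cw^0=c\xi$. Since $(\delta^2\mathrm L+c)(\Phi\pm w^0)\ge0$, the weak maximum principle gives $|w^0|\le\Phi$.

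By (7), $w^1:=w_\gamma-w^0$ solves $(\lambda\mathrm L+\mathrm S^2+\gamma c)w^1=-\mathrm S^2w^0$. Testing with $w^1$ yields $\|w^1\|_1\le C\|\Phi\|$. Thus, $\|w_\gamma\|$ is bounded, which proves the first claim. The second follows from $|w_\gamma|\ge|\xi_\gamma|$ and Lemma 4.5. □

## 5 Exact asymptotics of the error

A global and an interior situation are treated simultaneously. Let $g:=u_b-u_a$.

**Assumption 5.1.** *A domain $G\subset\Omega$ and a weight $\phi\in C_c^\infty(\mathbb R^d)$ are fixed such that one of the following conditions holds.*

**(G)** *$G=\Omega$ is convex or of class $C^{2,1}$, $g\in W^{2,\infty}(\Omega)$, and $\inf_\Omega g>0$.*

**(I)** *$G$ is a Lipschitz domain with $\operatorname{supp}\phi\subset G$ and $\overline G\subset\Omega$. In a neighborhood of $\overline G$, the function $g$ is of class $W^{2,\infty}$ and bounded away from zero.*

### 5.1 On the multiplier

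First, an inequality of Kato type is provided.

**Lemma 5.2.** *Let $\Omega$ be convex or of class $C^{2,1}$, and let $z\in H^1(\Omega)$ satisfy $h:=\mathrm Lz\in H^1(\Omega)$. Set $n:=\nabla z/|\nabla z|$ where $\nabla z\ne0$, and $n:=0$ elsewhere. With $C$ depending only on $\Omega$, all nonnegative $\psi\in C_c^\infty(\mathbb R^d)$ satisfy*

$$-\int_\Omega\psi\,n\cdot\nabla h\,\mathrm dx\le C\|h\|\,\|\psi\|_{H^1(\mathbb R^d)}.$$

*Proof.* By dominated convergence, it suffices to treat $n_\tau:=\nabla z/N$ with $N:=(|\nabla z|^2+\tau^2)^{1/2}$, uniformly in $\tau>0$.

Let $\Omega$ be of class $C^{2,1}$, so that $z\in H^3(\Omega)$. One has $-n_\tau\cdot\nabla h\le n_\tau\cdot\nabla\Delta z$ and

$$\nabla n_\tau:\nabla^2z=N^{-1}\big(|\nabla^2z|^2-|\nabla^2z\,n_\tau|^2\big)\ge0.$$

Integration by parts gives

$$-\int_\Omega\psi\,n_\tau\cdot\nabla h\,\mathrm dx\le\int_\Omega|\nabla\psi||\nabla^2z|\,\mathrm dx+\int_\Gamma\psi\,n_\tau\cdot\nabla^2z\,\vec{\mathbf n}\,\mathrm d\mathcal H^{d-1}.\tag{9}$$

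Differentiating $\nabla z\cdot\vec{\mathbf n}=0$ in the tangential direction $\nabla z$ yields

$$\nabla z\cdot\nabla^2z\,\vec{\mathbf n}=-\nabla z\cdot(D\vec{\mathbf n})\nabla z\le K|\nabla z|^2,$$

where $K$ depends only on $\Omega$ and can be taken as $0$ if $\Omega$ is convex. The boundary term is thus at most $K\int_\Gamma\psi|\nabla z|$. The trace theorem and the $H^2$-estimate give the claim.

For general convex $\Omega$, choose smooth bounded convex domains $\Omega_k\supset\Omega$ with $|\Omega_k\setminus\Omega|\to0$, and extend $h$ to $H^1(\mathbb R^d)$. The Neumann solutions $z_k$ on $\Omega_k$ have uniformly bounded $H^2$-norms. Passing to the limit in the weak formulation shows $z_k|_\Omega\rightharpoonup z$ in $H^2(\Omega)$. Hence, the associated fields $n_{\tau,k}$, which are bounded by $1$, converge to $n_\tau$ in $L^2(\Omega)$. The claim holds on $\Omega_k$ with a constant independent of $k$, so it passes to the limit. □

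**Proposition 5.3.** *Under Assumption 5.1, both $\xi$ and $\xi|\xi|$ belong to $BV(G)$.*

*Proof.* In case (G), set $O:=\Omega$ and $Y:=H^1(\Omega)$. In case (I), choose a smooth domain $O$ with $G\Subset O\Subset\Omega$ on which $g$ has the stated properties, and set $Y:=H^1_0(O)$.

The function $z:=(\bar u-u_a)/g$ belongs to $H^2(O)$ and takes values in $[0,1]$. In case (G), its normal derivative vanishes, since this is true for $\bar u-u_a$ and $g$. By (5),

$$-\Delta z+z+\eta=F,\qquad\eta:=\frac{\xi}{\lambda g},\qquad F:=\frac{\lambda^{-1}f_a+2\nabla g\cdot\nabla z+z\Delta g}{g}.$$

Both $z$ and $\Delta g=g-\mathrm Lg$ belong to $H^1(O)\cap L^\infty(O)$, and $\nabla g$ is Lipschitz. Thus, $F\in H^1(O)$. Moreover, $z=1$ where $\eta>0$, and $z=0$ where $\eta<0$.

For $\varepsilon>0$, let $z_\varepsilon\in z+Y$ be the weak solution, with test space $Y$, of the monotone equation

$$-\Delta z_\varepsilon+z_\varepsilon+\eta_\varepsilon=F,\qquad\eta_\varepsilon:=\varepsilon^{-1}\big((z_\varepsilon-1)^+-z_\varepsilon^-\big).$$

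Testing with $\eta_\varepsilon\in Y$ gives $\|\eta_\varepsilon\|_{L^2(O)}\le\|F\|_{L^2(O)}$. As in the proof of Theorem 4.1,

$$\|z_\varepsilon-z\|_{H^1(O)}^2\le\varepsilon\int_O(\eta-\eta_\varepsilon)\eta_\varepsilon\,\mathrm dx\to0.$$

Consequently, $\eta_\varepsilon\rightharpoonup\eta$ in $L^2(O)$.

The gradient $\nabla\eta_\varepsilon$ is a nonnegative multiple of $\nabla z_\varepsilon$. In case (G), Lemma 5.2 with $h=F-\eta_\varepsilon$ therefore gives

$$\int_G\psi|\nabla\eta_\varepsilon|\,\mathrm dx\le C\|\psi\|_{H^1(\mathbb R^d)}\qquad\text{for all }0\le\psi\in C_c^\infty(\mathbb R^d),$$

with $C$ independent of $\varepsilon$. In case (I), $z_\varepsilon$ lies in $H^3_{\mathrm{loc}}(O)$ and is bounded in $H^2_{\mathrm{loc}}(O)$. The same estimate then follows from (9), without boundary term, after multiplying $\psi$ by a nonnegative cutoff from $C_c^\infty(O)$ which equals $1$ on $G$. By lower semicontinuity and the Lipschitz continuity of $g$, it holds $\xi\in BV(G)$ and

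$$\int_G\psi\,\mathrm d|D\xi|\le C\|\psi\|_{H^1(\mathbb R^d)}.\tag{10}$$

Extend $|f_a|+|f_b|$ from $G$ to a nonnegative, compactly supported $f\in H^1(\mathbb R^d)$. Let $G_r:=\{x\in G\mid\operatorname{dist}(x,\partial G)>r\}$. Since $|\xi|\le f$ on $G$, estimate (10) yields

$$\int_{G_r}|\rho_r*\xi|\,|\nabla(\rho_r*\xi)|\,\mathrm dx\le\int_G\rho_r*\rho_r*f\,\mathrm d|D\xi|\le C\|f\|_{H^1(\mathbb R^d)}.$$

Letting $r\searrow0$ proves $\xi|\xi|\in BV(G)$. □

Apply (B3) to $\xi(1+|\xi|)$ and compose the result with the Lipschitz inverse of $s\mapsto s(1+|s|)$. This produces an extension $\tilde\xi$ of $\xi|_G$ with $\tilde\xi,\tilde\xi|\tilde\xi|\in BV(\mathbb R^d)$. Its jump set $J$ satisfies $\mathcal H^{d-1}(J\cap\partial G)=0$. Let $\tilde f_a,\tilde f_b\in H^1(\mathbb R^d)$ extend $f_a|_G$ and $f_b|_G$, and set

$$Z:=(\tilde\xi,\tilde f_a,\tilde f_b).$$

For each component $v$ of $Z$, the function $v|v|$ has bounded variation. By (B1) and (4), $Z(x_0+\delta\,\cdot)$ thus converges in $L^2_{\mathrm{loc}}$ for $\mathcal H^{d-1}$-a.e. $x_0$, and the last two components have constant limits. For the same reason, $\int_J[\tilde\xi]^2\,\mathrm d\mathcal H^{d-1}$ is finite.

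### 5.2 On the transition layer

For a unit vector $\nu$, write $t:=x\cdot\nu$. Let $Q_R(\nu)$ be the open cylinder given by $|t|<R$ whose cross-section is the centered ball in $\nu^\perp$ of $\mathcal H^{d-1}$-measure $1$. For $d=1$, it is the interval $(-R,R)$. The limit potential is

$$\mathcal W(t,s):=\tfrac12\Big(\big(s-\tfrac12(t^+)^2\big)^+\Big)^2+\big(\tfrac12-s\big)\chi_{\{t<0\}},$$

and $\mathcal W'$ denotes its derivative w.r.t. $s$. The following lemma replaces any regularity theory for the free boundary.

**Lemma 5.4.** *For $\mathcal H^{d-1}$-a.e. $x_0\in J\cap G$, there are $m\ne0$ and an orientation of $\nu(x_0)$ with the following properties.*

1. *$\xi(x_0+\delta\,\cdot)\to m\chi_{\{t<0\}}$ in $L^2_{\mathrm{loc}}$. The limit of $f_b(x_0+\delta\,\cdot)$ is $m$ if $m>0$, and the limit of $f_a(x_0+\delta\,\cdot)$ is $m$ if $m<0$.*
2. *If $Q$ is bounded and open and $v_\delta\to mv$ in $L^2(Q)$ along a sequence $\delta\searrow0$, then*

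$$W_\gamma(x_0+\delta\,\cdot,v_\delta)\to m^2\mathcal W(t,v)\ \text{ in }L^1(Q),\qquad W'_\gamma(x_0+\delta\,\cdot,v_\delta)\to m\mathcal W'(t,v)\ \text{ in }L^2(Q).$$

*Proof.* Let $x_0$ be a point at which $Z$ has the blow-up described above. One of the two values of the limit of $\xi$ is nonzero. Call it $m$, and orient $\nu$ so that it is taken on $\{t<0\}$. By symmetry, $m>0$ may be assumed. Lemma 4.5 shows that the limit of $f_b$ is $m$. It also shows that

$$q_\delta:=\gamma(u_b-\bar u)(x_0+\delta\,\cdot)\ge0$$

vanishes on $\{t<0\}$ outside a set whose measure locally tends to zero. By (5),

$$-\Delta q_\delta+\delta^2q_\delta=(\xi-f_b)(x_0+\delta\,\cdot).$$

Fix $r>0$ and split $q_\delta=q^1+q^2$ on $B_{3r}$, where $q^1\in H^1_0(B_{3r})$ solves this equation. Then $q^1$ is bounded in $H^1$. The function $q^2$ solves the homogeneous equation and is nonnegative by the maximum principle. For small $\delta$, one has $q^2=-q^1$ on at least a quarter of $B_{2r}$, so $\inf_{B_{2r}}q^2\le C$. Harnack's inequality bounds $q^2$ on $B_{2r}$, and Caccioppoli's inequality bounds it in $H^1(B_r)$. Hence, $q_\delta$ is bounded in $H^1_{\mathrm{loc}}$.

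Since $g$ is bounded away from zero, it follows that

$$\gamma(\bar u-u_a)(x_0+\delta\,\cdot)=\gamma g(x_0+\delta\,\cdot)-q_\delta\to\infty\quad\text{locally in measure}.$$

By Lemma 4.5, the rescaled multiplier therefore equals $0$ or the rescaled $f_b$ outside a set of locally vanishing measure. Its second limit value lies in $\{0,m\}$ and differs from $m$, so it is $0$. This proves the first assertion.

Any accumulation point $q$ of $q_\delta$ in $L^2_{\mathrm{loc}}$ satisfies $\Delta q=m\chi_{\{t>0\}}$ on $\mathbb R^d$ and vanishes on $\{t<0\}$. Thus, $q-\frac m2(t^+)^2$ is harmonic and vanishes on a half-space, so it is zero. Consequently,

$$\beta_\gamma(x_0+\delta\,\cdot,v_\delta)\to m\big(v-\tfrac12(t^+)^2\big)^+$$

in measure. Due to $|\beta_\gamma(\cdot,s)|\le|s|$, this convergence holds in $L^2(Q)$. The second assertion follows. □

The profile of the layer is

$$v_*(t):=\begin{cases}1-\mathrm e^{t-1}+\frac12(t^+)^2&\text{if }t\le1\\ \frac12&\text{if }t>1.\end{cases}$$

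It is of class $C^1$ and satisfies $v_*''=\mathcal W'(t,v_*)$ and $\mathcal W(t,v_*)=\frac12(v_*'')^2$ for $t\neq0$. Direct integration gives

$$\kappa_1:=\int_{\mathbb R}(v_*')^2\,\mathrm dt=\frac56-\frac2{\mathrm e},\qquad\kappa_2:=\int_{\mathbb R}(v_*'')^2\,\mathrm dt=\frac2{\mathrm e}-\frac12.$$

Hence, the energy $\mathcal E(v):=\int_{\mathbb R}\big(\frac12(v')^2+\mathcal W(t,v)\big)\mathrm dt$ satisfies $\mathcal E(v_*)=\frac16$.

**Lemma 5.5.**

1. *Let $R\ge2$, $Q=Q_R(\nu)$, and $v\in H^1(Q)$. Put $A_1:=\nabla v$ and $A_2:=\mathcal W'(t,v)$. For $|\theta|\le\frac14$ and $i=1,2$, with an absolute constant $C$,*

$$\int_Q\Big(\tfrac12|\nabla v|^2+\mathcal W(t,v)+\theta|A_i|^2\Big)\mathrm dx\ge\tfrac16+\theta\kappa_i-4\theta^2-C\mathrm e^{-R}.$$

2. *There are functions $v\in C^1(\mathbb R)$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, for which $\mathcal E(v)$ is arbitrarily close to $\frac16$.*

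*Proof.* Let $I(v)$ be the integral for $\theta=0$. Since $\int_Q|A_i|^2\le2I(v)$, the first claim is trivial unless $I(v)\le1$. In that case, $\mathcal W(t,s)\ge|s|-2$ for $t<0$ shows that $v$ is bounded in $W^{1,1}(Q\cap\{t<1-R\})$. Thus, its trace on $\{t=-R\}$ is bounded in $L^1$ by an absolute constant.

Let $A_i^*$ be the quantities associated with $v_*(t)$. As $\mathcal W(t,\cdot)$ is convex with $1$-Lipschitz derivative,

$$\mathcal W(t,v)\ge\mathcal W(t,v_*)+v_*''\,(v-v_*)+\tfrac12|A_2-A_2^*|^2.$$

Integrating by parts with $v_*'(R)=0$ and $|v_*'(-R)|\le\mathrm e^{-R}$ yields

$$I(v)\ge I(v_*)+\tfrac12\sum_{i=1}^2\int_Q|A_i-A_i^*|^2\,\mathrm dx-C\mathrm e^{-R}.$$

By Young's inequality, $\theta|A_i|^2+\frac12|A_i-A_i^*|^2\ge(\theta-4\theta^2)|A_i^*|^2$. Finally, $I(v_*)$ and $\int_Q|A_i^*|^2$ differ from $\frac16$ and $\kappa_i<1$ by $O(\mathrm e^{-R})$. This proves the first claim.

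For the second one, take $\psi\in C_c^\infty(\mathbb R;[0,1])$ with $\psi=1$ on $[-1,1]$. Set $v:=1+\psi(t/n)(v_*-1)$ for $t\le0$ and $v:=\psi(t/n)v_*$ for $t>0$. Since $\mathcal W(t,s)=0$ for $t\ge1$ and $s\le\frac12$, one has $\mathcal E(v)=\frac16+O(1/n)$. □

The next lemma adds up the contributions of the individual jump points.

**Lemma 5.6.** *Let $R>0$. For nonnegative Borel functions $h_\delta$ on $\mathbb R^d$ and along any sequence $\delta\searrow0$,*

$$\liminf\frac1\delta\int_{\mathbb R^d}h_\delta\,\mathrm dx\ge\int_J\Big(\liminf\int_{Q_R(\nu(x_0))}h_\delta(x_0+\delta x)\,\mathrm dx\Big)\mathrm d\mathcal H^{d-1}(x_0).$$

*Proof.* By (B1) and inner regularity, it suffices to replace $J$ by a finite disjoint union $K$ of compact subsets of $C^1$-hypersurfaces with normal $\pm\nu$. For $x'\in\mathbb R^d$, the set

$$K(x'):=\{x_0\in K\mid x'-x_0\in\delta Q_R(\nu(x_0))\}$$

has diameter $O(\delta)$. For small $\delta$, it lies in a single hypersurface, and the tangent planes vary on it by $o(1)$, uniformly in $x'$. Its projection onto one of these planes lies in a ball of measure $(1+o(1))\delta^{d-1}$. Hence, $\mathcal H^{d-1}(K(x'))\le(1+o(1))\delta^{d-1}$ holds uniformly. By Fubini's theorem,

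$$\int_K\int_{Q_R(\nu(x_0))}h_\delta(x_0+\delta x)\,\mathrm dx\,\mathrm d\mathcal H^{d-1}(x_0)=\delta^{-d}\int_{\mathbb R^d}h_\delta(x')\,\mathcal H^{d-1}(K(x'))\,\mathrm dx'\le\frac{1+o(1)}\delta\int_{\mathbb R^d}h_\delta\,\mathrm dx.$$

Fatou's lemma completes the proof. □

To obtain upper bounds from Lemma 5.6, a majorant is needed for which it holds with equality. Define

$$D_\delta(x):=\int_{B_R}|Z(x+\delta\zeta)-Z(x)|^2\,\mathrm d\zeta,\qquad c_R:=\int_{B_R}|\zeta_1|\,\mathrm d\zeta.$$

For bounded $BV$-functions, the second formula below is contained in Poliakovsky [2017].

**Lemma 5.7.** *For $\mathcal H^{d-1}$-a.e. $x_0\in J$, it holds $\int_{Q_R(\nu(x_0))}D_\delta(x_0+\delta x)\,\mathrm dx\to c_R[\tilde\xi](x_0)^2$. Furthermore,*

$$\frac1\delta\int_{\mathbb R^d}D_\delta\,\mathrm dx\to c_R\int_J[\tilde\xi]^2\,\mathrm d\mathcal H^{d-1}.$$

*Proof.* For $\zeta\in B_R$, the numbers $t$ and $t+\zeta\cdot\nu$ have opposite signs on a subinterval of $(-R,R)$ of length $|\zeta\cdot\nu|$. Thus, the first claim follows from the $L^2_{\mathrm{loc}}$-convergence of $Z(x_0+\delta\,\cdot)$.

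In the second claim, the $H^1$-components of $Z$ contribute $O(\delta)$. For $v\in BV(\mathbb R)$ and $\tau\searrow0$,

$$\frac1\tau\int_{\mathbb R}|v(s+\tau)-v(s)|^2\,\mathrm ds=\iint\Big(1-\frac{|s-s'|}\tau\Big)^+\mathrm dDv(s)\,\mathrm dDv(s')\to\sum_{J_v}[v]^2.$$

By (4), the left-hand side is at most $2|D(v|v|)|(\mathbb R)$. Apply this to $\tilde\xi$ on the lines parallel to $\zeta$. Then (B2), dominated convergence, and the area formula give

$$\frac1\delta\int_{\mathbb R^d}|\tilde\xi(x+\delta\zeta)-\tilde\xi(x)|^2\,\mathrm dx\to\int_J[\tilde\xi]^2\,|\zeta\cdot\nu|\,\mathrm d\mathcal H^{d-1}.$$

The left-hand side is bounded by $2|\zeta|\,|D(\tilde\xi|\tilde\xi|)|(\mathbb R^d)$, so the limit may be integrated over $\zeta\in B_R$. □

### 5.3 Computing the limit

Now, the main result can be stated.

**Theorem 5.8.** *Let Assumptions 2.1, 4.4, and 5.1 hold. Then $\xi\in BV(G)$, the number*

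$$\Sigma(\phi):=\int_{J_\xi\cap G}\phi^2\,[\xi]^2\,\mathrm d\mathcal H^{d-1}$$

*is finite, and*

$$\begin{aligned}\lim_{\gamma\to\infty}\gamma^{3/2}\int_\Omega\phi^2|\nabla(u_\gamma-\bar u)|^2\,\mathrm dx&=\Big(\frac56-\frac2{\mathrm e}\Big)\frac{\Sigma(\phi)}{\sqrt\lambda},\\ \lim_{\gamma\to\infty}\gamma^{1/2}\int_\Omega\phi^2|\xi_\gamma-\xi|^2\,\mathrm dx&=\Big(\frac2{\mathrm e}-\frac12\Big)\sqrt\lambda\,\Sigma(\phi).\end{aligned}\tag{11}$$

*In case (G), formula (1) holds, and with $\Sigma:=\int_{J_\xi}[\xi]^2\,\mathrm d\mathcal H^{d-1}$,*

$$V_\gamma=V-\frac{\|\xi\|^2}{2\gamma}+\frac{\sqrt\lambda\,\Sigma}{6\,\gamma^{3/2}}+o(\gamma^{-3/2}).\tag{12}$$

*Proof.* The first two assertions were obtained in Section 5.1. Fix a sequence $\gamma\to\infty$, and define

$$E_\delta(w):=\tfrac{\delta^2}2|\nabla w|^2+W_\gamma(\cdot,w),\qquad I_\delta(w):=\frac1\delta\int_\Omega\phi^2E_\delta(w)\,\mathrm dx.$$

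In both cases of Assumption 5.1, this integral extends over $G$ only.

*Step 1: A comparison function.* Let $v$ be as in the second part of Lemma 5.5. Choose $R$ such that $v=1$ on $(-\infty,-R/2]$ and $v=0$ on $[R/2,\infty)$. The function $k(t):=\int_{\{x_1>t\}}\rho_R\,\mathrm dx$ decreases from $1$ to $0$, and $k'<0$ holds on $(-R,R)$. Hence, there is $\sigma\in C^1([0,\infty))$ with

$$\sigma\circ k=v,\qquad\sigma(0)=0,\qquad\sigma=1\ \text{ on }[1,\infty).$$

Set $\Psi(s,f):=f\sigma(s/f)$ for $f>0$, and $\Psi(s,0):=0$. This function is Lipschitz on $[0,\infty)^2$ and of class $C^1$ where $f>0$. By Lemma 4.5,

$$\xi=\Psi(\xi^+,f_b^+)-\Psi(\xi^-,f_a^-).$$

With $M_\delta$ denoting convolution with $\rho_{R\delta}$, put

$$\hat w_\delta:=\Psi\big(M_\delta(\tilde\xi^+),M_\delta(\tilde f_b^+)\big)-\Psi\big(M_\delta(\tilde\xi^-),M_\delta(\tilde f_a^-)\big).$$

These functions are Lipschitz, and they are bounded in $L^2(\Omega)$ uniformly in $\delta$. Each of the four functions $h$ which are mollified here satisfies

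$$|M_\delta h-h|^2+\delta^2|\nabla M_\delta h|^2\le CD_\delta,$$

because $\int\rho_R=1$ and $\int\nabla\rho_R=0$. By (6) and the Lipschitz continuity of $\Psi$, there is $C_0$ such that

$$h_\delta:=C_0D_\delta-\chi_G\,\phi^2E_\delta(\hat w_\delta)\ge0\quad\text{a.e. on }\mathbb R^d.$$

Let $x_0$ be as in Lemma 5.4, say with $m>0$. After rescaling around $x_0$, the arguments of the first $\Psi$ converge in $C^1_{\mathrm{loc}}$ to $(mk(t),m)$. Those of the second $\Psi$ converge in $C^1_{\mathrm{loc}}$ to a constant pair whose first entry is $0$. Thus, $\hat w_\delta(x_0+\delta\,\cdot)\to mv(t)$ in $W^{1,\infty}_{\mathrm{loc}}$. The case $m<0$ is symmetric. Lemma 5.4 gives

$$\int_{Q_R(\nu(x_0))}E_\delta(\hat w_\delta)(x_0+\delta x)\,\mathrm dx\to m^2\mathcal E(v)=[\xi](x_0)^2\,\mathcal E(v).$$

Near points of $J\setminus\overline G$, one has $h_\delta=C_0D_\delta$, and $J\cap\partial G$ is a null set. Now, Lemma 5.6 is applied to $h_\delta$. By Lemma 5.7, the finite contributions of $D_\delta$ on both sides cancel. What remains is

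$$\limsup I_\delta(\hat w_\delta)\le\mathcal E(v)\,\Sigma(\phi).$$

*Step 2: The upper bound.* Put $b_\delta:=w_\gamma-\hat w_\delta$. By Proposition 4.6, $w_\gamma$ and $b_\delta$ are bounded in $L^2(\Omega)$. Convexity and equation (7), tested with $\phi^2b_\delta$, yield

$$\begin{aligned}I_\delta(w_\gamma)-I_\delta(\hat w_\delta)&\le\frac1\delta\int_\Omega\phi^2\big(\delta^2\nabla w_\gamma\cdot\nabla b_\delta+W_\gamma'(\cdot,w_\gamma)b_\delta\big)\,\mathrm dx\\ &=-\delta\int_\Omega b_\delta\big(2\phi\nabla\phi\cdot\nabla w_\gamma+\phi^2(w_\gamma+\lambda^{-1}\mathrm S^2w_\gamma)\big)\,\mathrm dx\\ &\le C\big(\delta I_\delta(w_\gamma)\big)^{1/2}+C\delta.\end{aligned}$$

Hence, $I_\delta(w_\gamma)$ is bounded, and the right-hand side tends to zero. Since $\mathcal E(v)$ can be taken arbitrarily close to $\frac16$,

$$\limsup I_\delta(w_\gamma)\le\tfrac16\Sigma(\phi).\tag{13}$$

*Step 3: A perturbed lower bound.* Put $N_1:=\delta^2|\nabla w_\gamma|^2$ and $N_2:=W_\gamma'(\cdot,w_\gamma)^2=|\xi_\gamma-\xi|^2$. Fix $i\in\{1,2\}$, $|\theta|\le\frac14$, and $R\ge2$. By (6),

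$$E_\delta(w_\gamma)+\theta N_i\ge\tfrac12E_\delta(w_\gamma)\ge0.$$

Let $x_0$ be as in Lemma 5.4, and set $Q:=Q_R(\nu(x_0))$ and $v_\delta:=w_\gamma(x_0+\delta\,\cdot)$. It is claimed that

$$\liminf\int_Q\big(E_\delta(w_\gamma)+\theta N_i\big)(x_0+\delta x)\,\mathrm dx\ge m^2\big(\tfrac16+\theta\kappa_i-4\theta^2-C\mathrm e^{-R}\big).\tag{14}$$

One may assume that the lower limit is finite and pass to a subsequence attaining it. Then $\nabla v_\delta$ is bounded in $L^2(Q)$. For small $\delta$, the inequality $|\xi(x_0+\delta\,\cdot)|\ge|m|/2$ holds on at least a quarter of $Q$. The last estimate in (6) bounds the integral of $|v_\delta|$ over this set. By Poincaré's inequality, $v_\delta$ is bounded in $H^1(Q)$.

A further subsequence converges to some $mv$, weakly in $H^1(Q)$ and strongly in $L^2(Q)$. The gradient term in (14) has a positive coefficient, so it is weakly lower semicontinuous. The other terms converge by Lemma 5.4. Thus, (14) follows from Lemma 5.5.

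Applying Lemma 5.6 to $\chi_G\phi^2(E_\delta(w_\gamma)+\theta N_i)$ and letting $R\to\infty$ gives

$$\liminf\Big(I_\delta(w_\gamma)+\frac\theta\delta\int_\Omega\phi^2N_i\,\mathrm dx\Big)\ge\big(\tfrac16+\theta\kappa_i-4\theta^2\big)\Sigma(\phi).\tag{15}$$

*Step 4: Conclusion.* For $\theta=0$, estimates (13) and (15) show $I_\delta(w_\gamma)\to\frac16\Sigma(\phi)$. Subtract this limit from (15), divide by $\theta$, and let $\theta$ tend to zero from either side. It follows that

$$\frac1\delta\int_\Omega\phi^2N_i\,\mathrm dx\to\kappa_i\,\Sigma(\phi),\qquad i=1,2.$$

Since $\delta=\sqrt{\lambda/\gamma}$ and $w_\gamma=\gamma(u_\gamma-\bar u)$, this is (11).

In case (G), choose $\phi=1$ on $\Omega$. Proposition 4.6 gives $\|u_\gamma-\bar u\|^2=O(\gamma^{-2})$, which proves (1). It also shows that the right-hand side of (8) equals $\delta I_\delta(w_\gamma)+O(\gamma^{-1})$, which proves (12). □

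## 6 Discussion of the convergence orders

Theorem 5.8 determines the order of the method for each individual problem satisfying (G).

**Theorem 6.1.** *Let Assumptions 2.1 and 4.4 and condition (G) hold. Then exactly one of the following cases occurs.*

1. *$\xi=0$, and $u_\gamma=\bar u$ for all $\gamma$.*
2. *$\xi\in H^1(\Omega)\setminus\{0\}$, and $\|u_\gamma-\bar u\|_1\asymp\gamma^{-1}$.*
3. *$\xi\notin H^1(\Omega)$, $\Sigma>0$, and $\|u_\gamma-\bar u\|_1\asymp\gamma^{-3/4}$.*

*In particular, an error of size $o(\gamma^{-3/4})$ along a single sequence $\gamma\to\infty$ forces the error to be $O(\gamma^{-1})$.*

*Proof.* If $\xi\in H^1(\Omega)$, then $w=\xi$ is admissible in (8). Since $W_\gamma\ge0$ and $W_\gamma(\cdot,\xi)=0$, one obtains $\|w_\gamma\|_j\le\|\xi\|_j$. Together with Proposition 4.6, this settles the first two cases. In view of (1), it remains to show that $\Sigma=0$ implies $\xi\in H^1(\Omega)$.

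Let $\Sigma=0$, so that $\mathcal H^{d-1}(J_\xi)=0$. Consider segments in $\Omega$ on almost any line parallel to the $i$-th axis. There, $\xi$ is continuous by (B2), $f_b$ is absolutely continuous, and $\xi=f_b$ holds wherever $\xi>0$.

Suppose that $\xi^+(s)>\xi^+(s')$ at two points of such a segment. Let $\tau$ be the first point on the way from $s$ to $s'$ with $\xi^+(\tau)=\xi^+(s')$. Between $s$ and $\tau$, one has $\xi^+=f_b$. Hence,

$$\xi^+(s)-\xi^+(s')=f_b(s)-f_b(\tau)\le\Big|\int_s^{s'}|\partial_if_b|\Big|.$$

Thus, $\xi^+$ is absolutely continuous on these segments, with $|\partial_i\xi^+|\le|\partial_if_b|$. This shows $\xi^+\in H^1(\Omega)$. The same argument applies to $\xi^-$. □

**Example 6.2.** *All three cases occur for constant bounds. The first one arises if $y_{\mathrm d}=0$ and $u_a<0<u_b$. The second one arises for $u_a\equiv1$, $u_b\equiv2$, and $y_{\mathrm d}=\mathrm Su_a$, where $\xi\equiv-\lambda$. In Example 2.2, one has $\Sigma=(2\pi)^{d-1}$, and therefore*

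$$\gamma^{3/2}\|u_\gamma-\bar u\|_1^2\to\Big(\frac56-\frac2{\mathrm e}\Big)(2\pi)^{d-1}.$$

Since the constants in (1) and (12) are universal, the unknown number $\Sigma$ can be eliminated. This yields an asymptotically exact error formula which involves only penalized optimal values.

**Corollary 6.3.** *In the third case of Theorem 6.1,*

$$\lim_{\gamma\to\infty}\frac{\lambda\|u_\gamma-\bar u\|_1^2}{V_\gamma-5V_{4\gamma}+4V_{16\gamma}}=\frac{96}7\Big(\frac56-\frac2{\mathrm e}\Big).$$

*Proof.* By (12), the denominator equals $\frac7{96}\sqrt\lambda\,\Sigma\,\gamma^{-3/2}+o(\gamma^{-3/2})$. The claim follows from (1). □

**Remark 6.4.** *The above results require more of the bounds than the qualitative convergence theorem of Deng et al. [2019]. Some restriction is unavoidable. By Example 4.3(b), even separated bounds from $H^1(\Omega)$ allow no algebraic order for $d\geq2$. By Example 4.3(c), the boundary condition contained in Assumption 4.4 cannot be dropped from Theorem 6.1.*

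*It is not decided here whether (1) extends to touching bounds or to domains with reentrant corners. In these situations, under Assumption 4.4, Theorem 4.1 still gives the order $1/2$ in $H^1(\Omega)$, and Proposition 4.6 gives the order $1$ in $L^2(\Omega)$. The limits (11) remain valid on all subdomains satisfying (I).*
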